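# Can Federated Learning Converge When Only the Batch Statistics Are Synchronized?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with batch normalization (BN), non-i.i.d. clients disagree on the batch statistics and on the gradients with respect to those statistics. Wang, Shi and Chang showed that removing only the first disagreement leaves a gradient deviation. We ask what the resulting algorithm converges to, and show that it need not converge at all. The covariance of the two disagreements across clients exerts a force on the norm of each weight vector, and no non-summable learning rate schedule gives convergence to a model at which this force points inward. Consequently, on a basic two-class problem with any amount of label skew, a one-hidden-layer BN network cannot converge to any model that beats the zero predictor. For smooth networks of any depth and label skew of strength $h$, we determine to leading order the average excess loss of runs that stay near a nondegenerate minimizer. It is half the total inward force, whatever the learning rate and the curvature. This is of order $h$ as soon as one force points inward, whereas synchronizing nothing costs only $O(h^2)$. Finally, we give a correction that reaches stationarity of the centralized cost with no communication during the backward pass.

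## 1 Introduction

FL trains a shared model on data that remain with the clients [2]. Many deep networks contain BN layers [3], whose output on one sample depends on the rest of the batch. Clients with different data therefore compute different functions from the same weights.

Wang, Shi and Chang [1] traced the resulting loss of accuracy to two mismatches. One is in the statistics $\mathcal S$, the means and variances of the forward pass. The other is in their gradients $\Delta\mathcal S$, which enter the backward pass. Their algorithm FedTAN aggregates both, layer by layer, using $3L+1$ rounds per iteration for $L$ BN layers.

They also tested the cheaper scheme that aggregates only $\mathcal S$, called "FedAvg+Algorithm 2" in [1]. We call it *forward-only synchronization*. Their theory attributes a bias to it, but their experiments also show wide fluctuations, which a bias does not explain. This suggests the question of this paper: **what does forward-only synchronization converge to, and is it always better than synchronizing nothing?**

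### 1.1 Related Works

Firstly, several FL methods give the clients common, corrected or frozen statistics [4–7]. The closest result to ours is Property 3 of [1], which states that matching $\mathcal S$ alone generally leaves a nonzero gradient deviation. That deviation enters an upper bound on the gradient norm, so it does not tell us whether the iterates converge or what loss they reach. BN-SCAFFOLD [6] corrects the values of the statistics by control variates and also comes with upper bounds. Wu, Yun and Sra [8] show that normalizing fixed batches separately distorts the cost and can cause divergence. In FL this corresponds to synchronizing nothing.

Secondly, the importance of the backward statistics is known in centralized training. Ioffe and Szegedy [3] describe a bias parameter that blows up when the gradient ignores the normalization, and Batch Renormalization [9] is designed to avoid such effects. Online Normalization [10] and MABN [11] estimate the backward statistics from earlier iterations. Our correction uses their idea.

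Thirdly, BN makes the cost invariant to the scale of the weights. Gradient descent then increases the weight norms, which stabilizes training [12], and Du et al. [13] argue that this also benefits FL. Weight decay opposes the growth and can cause lasting oscillations [14–16]. Its effect is proportional to the squared norm, so it weakens as the weights shrink. The force studied here does not depend on the norm, and it needs no weight decay, gradient noise or multiple local steps. Our averaging argument is in the spirit of Yaida's fluctuation–dissipation relations [17].

### 1.2 Contributions

1. **An obstruction to convergence.** We compute the radial force of forward-only synchronization exactly (Property 1). A model at which it points inward cannot be a limit, for any non-summable schedule (Theorem 1).
2. **The exact error floor.** Near a nondegenerate minimizer, the average excess loss is half the sum of the inward forces, to leading order (Theorem 2). Under weak label skew, forward-only synchronization can thus be worse than no synchronization by an unbounded factor.
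3. **Global non-convergence under label skew.** For two families of classifiers, one of arbitrary depth, every model that beats the zero predictor has an inward force (Theorem 3).
4. **A correction without backward rounds.** Reusing the previous gradients of the BN scales and shifts gives an $O(1/R)$ rate after $R$ iterations, for every split of the data (Theorem 4).

To our knowledge, these are the first lower bounds and non-convergence results for this scheme.

**Synopsis:** Section 2 defines the algorithms. Section 3 derives the radial force and its consequences, and Section 4 studies its sign. Section 5 presents the correction, Section 6 solves an example exactly, and Section 7 concludes.

## 2 Federated Learning with Batch Normalization

### 2.1 Batch Normalization

Client $i$ has weight $p_i$, with $\sum_i p_i=1$. We write $\mathbb E_i$ for the expectation over its data and $\mathbb E=\sum_ip_i\mathbb E_i$ for the expectation over the pooled data.

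The index $j$ runs over the channels of all $L$ BN layers. Channel $j$ receives a feature vector $A_j$ and computes

$$
Y_j=w_j^\top A_j,\qquad \hat Y_j=\frac{Y_j-\mu_j}{\tau_j},\qquad X_j=\gamma_j\hat Y_j+\beta_j,\qquad \tau_j=\sqrt{\sigma_j^2+\epsilon}. \tag{1}
$$

The *global statistics* are $\mu_j=\mathbb EY_j$ and $\sigma_j^2=\mathbb E(Y_j-\mu_j)^2$. We allow $\epsilon=0$ provided the variances are positive. The vector $v$ collects all parameters other than the $w_j$, including $\gamma_j$ and $\beta_j$. The centralized cost $F$ is the pooled loss under the global statistics.

In the backward pass, let $g_j$ be the signal that a sample sends to $X_j$. The signal passed on to $Y_j$ is

$$
\delta_j=\frac{\gamma_j}{\tau_j}\big(g_j-z_j^\beta-z_j^\gamma\hat Y_j\big). \tag{2}
$$

Centralized backpropagation uses $z_j^\beta=\mathbb Eg_j$ and $z_j^\gamma=\mathbb E[g_j\hat Y_j]$. These numbers are $\Delta\mathcal S$ in other units, because $\nabla_{\mu_j}F=-\gamma_jz_j^\beta/\tau_j$ and $\nabla_{\sigma_j^2}F=-\gamma_jz_j^\gamma/(2\tau_j^2)$.

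### 2.2 Federated Learning Algorithms

Client $i$ obtains the directions $\mathbb E_i[\delta_jA_j]$, $\mathbb E_i[g_j\hat Y_j]$ and $\mathbb E_ig_j$ for $w_j$, $\gamma_j$ and $\beta_j$, and the usual directions for the other parameters. Let $G=((G_j)_j,G_v)$ be their $p$-weighted average. Iteration $r$ performs

$$
w_{j,r+1}=w_{j,r}-\eta_rG_j,\qquad v_{r+1}=v_r-\eta_rG_v. \tag{3}
$$

Throughout, $\eta_r>0$ and $\sum_r\eta_r=\infty$. We use full gradients, as in the theory of [1]. We take one local step, so that client drift plays no role. Remark 1 treats several local steps.

The three schemes of [1] differ in what they insert into (1) and (2).

| Scheme | Statistics in (1) | $(z_j^\beta,z_j^\gamma)$ used by client $i$ |
|---|---|---|
| FedAvg+BN | local | $(\mathbb E_ig_j,\ \mathbb E_i[g_j\hat Y_j])$ |
| Forward-only | global | $(\mathbb E_ig_j,\ \mathbb E_i[g_j\hat Y_j])$ |
| FedTAN | global | the $p$-weighted average of these pairs |

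FedTAN is gradient descent on $F$. FedAvg+BN is gradient descent on the average $F^{\rm loc}$ of the locally normalized costs. Unless stated otherwise, $G$ refers to the forward-only scheme. In that scheme the function $g_j$ depends on the client, except in the last BN layer.

## 3 How Does Forward-Only Synchronization Damage FL?

### 3.1 The Radial Force

Put $u_j=w_j/\tau_j$, and call $\omega=((u_j)_j,v)$ the *effective model*. It determines the network function, since $\hat Y_j=u_j^\top(A_j-\mathbb EA_j)$. By (2) it also determines $\tau_jG_j$ and $G_v$.

Let $(z_{ij}^\beta,z_{ij}^\gamma)$ be the pair used by client $i$, and let $Q_j=\hat Y_jY_j/\tau_j$. Write $\operatorname{Cov}_p$ for the covariance over a client $i$ drawn from $p$.

**Definition 1.** The *radial force* on channel $j$ is

$$
\kappa_j(\omega)=-\gamma_j\Big[\operatorname{Cov}_p\big(z_{ij}^\beta,\mathbb E_i\hat Y_j\big)+\operatorname{Cov}_p\big(z_{ij}^\gamma,\mathbb E_iQ_j\big)\Big]. \tag{4}
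$$

It is *inward* if $\kappa_j>0$.

The numbers $\mathbb E_i\hat Y_j$ and $\mathbb E_iQ_j$ are affine functions of the statistics that client $i$ uploads. Thus (4) is a covariance between the two mismatches of [1].

**Property 1.** *Under forward-only synchronization,*

$$
w_j^\top G_j=\kappa_j+\frac{\epsilon}{\tau_j^2}\,\gamma_jG_{\gamma_j}. \tag{5}
$$

*Proof:* Drop the index $j$. We have $Y/\tau=\hat Y+\mu/\tau$ and $\mathbb E_i[g-z_i^\beta]=0$. Hence (2) gives

$$
\mathbb E_i[\delta Y]=\gamma\big(z_i^\gamma-z_i^\beta\,\mathbb E_i\hat Y-z_i^\gamma\,\mathbb E_iQ\big).
$$

Average over $i$, using $\mathbb E\hat Y=0$, $\mathbb EQ=1-\epsilon/\tau^2$ and $\sum_ip_iz_i^\gamma=G_\gamma$. ∎

For $\epsilon=0$, FedAvg+BN and FedTAN both have $w_j^\top G_j=0$, because their costs are scale invariant. Only the scheme between them violates this identity.

### 3.2 Convergence Analysis

**Theorem 1.** *Let $\epsilon\ge0$, and suppose that the effective models of a forward-only run converge to $\omega_\infty$. Then $\kappa_j(\omega_\infty)\le0$ for every channel $j$ such that $\tau_jG_j$, $G_{\gamma_j}$ and $\kappa_j$ are continuous at $\omega_\infty$.*

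*Proof:* see Appendix A.

The continuity condition always holds for finite datasets with continuously differentiable activations and loss.

**Remark 1.** Theorem 1 remains true with weight decay on the $w_j$, and with heavy-ball momentum under a bounded schedule. For $\epsilon=0$ it also holds when the synchronized step is followed by a fixed number of ordinary local BN steps, as in [1]. In that case we assume that all local models converge to $\omega_\infty$, and that the clients' directions at unit-norm weights are bounded near it. Appendix A proves these extensions.

We next measure the loss that non-convergence causes. For $\epsilon=0$, let $\theta=((w_j/\|w_j\|)_j,v)$. It lies on a product $\mathcal M$ of spheres and a Euclidean space, and $G(\theta)$ denotes the direction at these unit-norm weights.

**Assumption 1.** We have $\epsilon=0$, and the activations and the loss are smooth. The clients share class-conditional distributions of bounded support. Client $i$ has class proportions $\pi_i=\pi+\sqrt h\,b_i$, where $h>0$, the vector $\pi$ has positive entries, $\mathbf 1^\top b_i=0$ and $\sum_ip_ib_i=0$.

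The pooled data, and hence $F$, do not depend on $h$. A client's direction is a smooth function $\Psi(\theta,\pi_i)$ with $\Psi(\theta,\pi)=\nabla F(\theta)$. When we expand in $\pi_i$ and average, the linear term cancels. Hence there is a smooth $e$ such that, locally uniformly,

$$
G(\theta)=\nabla F(\theta)+h\,e(\theta)+O(h^{3/2}). \tag{6}
$$

**Assumption 2.** The point $\theta^*=((w_j^*)_j,v^*)$ is a local minimizer of $F$ on $\mathcal M$, with value $F^*$, positive variances and positive definite Hessian. The numbers $k_j=w_j^{*\top}e_j(\theta^*)$ are nonzero.

By (5), the radial force at $\theta^*$ is $hk_j+O(h^{3/2})$.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $a_0,C>0$ such that the following holds whenever $\sqrt h\le a\le a_0$.*

*(i) Let $\eta_r\le a$ and $\eta_{r+1}/\eta_r\to1$. Every forward-only run either has $\|\theta_r-\theta^*\|>a$ infinitely often, or satisfies*

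$$
\limsup_{R\to\infty}\left|\frac{\sum_{r<R}\eta_r\big(F(\theta_r)-F^*\big)}{\sum_{r<R}\eta_r}-\frac h2\sum_j\max\{k_j,0\}\right|\le Cah. \tag{7}
$$

*(ii) FedAvg+BN, started on $\mathcal M$ within distance $a_0$ of $\theta^*$ with a small constant learning rate, converges to a model with $F-F^*\le Ch^2$.*

*Proof:* see Appendix B.

Theorem 2 has three consequences.

- **The floor cannot be tuned away.** Its leading term involves neither the learning rate nor the Hessian. Constant and polynomially decaying schedules pay the same price.
- **The floor is not a bias.** By (6), the averaged gradient is wrong by only $O(h)$. A displacement of that size would cost $O(h^2)$. One inward force instead costs order $h$, and outward forces on other channels do not offset it.
- **Half of FedTAN can be worse than none of it.** If some $k_j>0$, the excess loss in (i) exceeds that in (ii) by a factor of order at least $1/h$. This concerns weak skew. On the extreme partition tested in [1], forward-only synchronization was the better of the two.

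## 4 Sign of the Radial Force under Label Skew

### 4.1 Two Classes: No Useful Limit Exists

Let $y\in\{-1,1\}$ be balanced in the pooled data. The clients share class-conditional distributions and have label means $\alpha_i=\mathbb E_iy$, with

$$
h=\sum_ip_i\alpha_i^2>0.
$$

The cost is $F=\mathbb E\,\mathcal L(yf(x))$. Here $\mathcal L$ is convex and continuously differentiable, with a bounded and strictly negative derivative. The logistic loss is an example. We consider two settings.

**(a) One hidden layer.** We have $A_j=x$ and $f=c_0+\sum_jc_j\phi(X_j)$. The activation $\phi$ is ReLU, or is continuously differentiable with a bounded positive derivative. The data are $x=ym+\xi$, where $\xi$ is independent of $y$ and has a density, mean zero and finite second moments.

**(b) Arbitrary depth.** The first BN layer is fed by $x$, and consecutive BN layers are joined by an odd, continuously differentiable activation such as $\tanh$. The output is $f=c_0+\sum_jc_jX_j$, summed over the last BN layer. The pooled dataset is finite and invariant under $(x,y)\mapsto(-x,-y)$. The clients come in pairs with equal weights and opposite $\alpha_i$. All $\beta_j$ and $c_0$ are initialized at zero.

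**Theorem 3.** *In either setting, take any width, any $\epsilon\ge0$, any initial weights and any schedule in (3). If the effective models of a forward-only run converge, then the limit has $F\ge\mathcal L(0)$, the loss of the zero predictor.*

*Proof:* For any function $\psi$ of a sample, $\mathbb E_i\psi=\mathbb E[(1+\alpha_iy)\psi]$. Therefore $\operatorname{Cov}_p(\mathbb E_i\psi,\mathbb E_i\chi)=h\,\mathbb E[y\psi]\,\mathbb E[y\chi]$. For a channel of the last BN layer with $\mathbb E[yQ_j]=0$, formula (4) becomes

$$
\kappa_j=-h\gamma_j\,\mathbb E[yg_j]\,\mathbb E[y\hat Y_j]. \tag{8}
$$

Suppose that the limit has $F<\mathcal L(0)$. Jensen's inequality gives $\mathbb E[yf]>0$. We find an inward force, which contradicts Theorem 1.

*Setting (a).* Here $\hat Y_j=u_j^\top x$ and $Q_j=(u_j^\top x)^2$, so $\mathbb E[yQ_j]=0$. Put $t_j=\gamma_ju_j^\top m$. Since $g_j=y\mathcal L'(yf)c_j\phi'(X_j)$, equation (8) gives

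$$
\kappa_j=h\,c_jt_j\,\mathbb E\big[|\mathcal L'(yf)|\,\phi'(X_j)\big]. \tag{9}
$$

With $\zeta_j=\gamma_ju_j^\top\xi+\beta_j$, we also have

$$
0<\mathbb E[yf]=\frac12\sum_jc_j\,\mathbb E\big[\phi(\zeta_j+t_j)-\phi(\zeta_j-t_j)\big].
$$

Choose a channel whose summand is positive. As $\phi$ is nondecreasing, $c_jt_j>0$. The expectation in (9) is positive as well. For ReLU this holds because a nonzero summand forces $\Pr(X_j>0)>0$. Thus $\kappa_j>0$.

Finally, $\gamma_ju_j\ne0$, so $X_j$ has a density. Dominated convergence then gives the continuity required in Theorem 1.

*Setting (b).* We first show that the $\beta_j$ and $c_0$ stay at zero. While they are zero, every $A_j$, every $\hat Y_j$ and $f$ are odd functions of $x$. Let $i$ and $i'$ be paired clients. We claim that the backward signals of $i'$ at $(-x,-y)$ are the negatives of those of $i$ at $(x,y)$.

This holds at the output. If it holds for $g_j$, then $z^\beta_{i'j}=-z^\beta_{ij}$ and $z^\gamma_{i'j}=z^\gamma_{ij}$, so by (2) it holds for $\delta_j$. It passes to the preceding layer because the derivative of the activation is even. This proves the claim, and the updates of $\beta_j$ and $c_0$ cancel in pairs.

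Hence $Q_j$ is even, and $\mathbb E[yQ_j]=0$ along the run and at its limit. In the last layer $g_j=y\mathcal L'(yf)c_j$. Summing (8) over that layer gives

$$
\sum_j\kappa_j=h\,\mathbb E|\mathcal L'(yf)|\cdot\mathbb E[yf]>0. \qquad\blacksquare
$$

For example, with Gaussian $\xi$ and the logistic loss, two ReLU channels represent the optimal classifier exactly. That model is a fixed point of FedTAN. No forward-only run converges to it, however small the skew is.

### 4.2 Many Classes and General Networks

For a general network the sign depends on the split. The next property shows that inward forces need no symmetry. For a function $\psi$ of a sample, let $\overline\psi$ be the vector of its class means.

**Property 2.** *Fix any network, any model, and a channel $j$ of the last BN layer with $\gamma_j\ne0$. Suppose that $\mathbf 1$, $\overline{g_j}$, $\overline{\hat Y_j}$ and $\overline{Q_j}$ are linearly independent. Then there is a nonempty open cone of directions $b\perp\mathbf 1$ such that two equally weighted clients with proportions $\pi\pm\sqrt h\,b$ have $\kappa_j>0$ for every admissible $h>0$.*

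*Proof:* Formula (4) reads

$$
\kappa_j=-h\gamma_j\Big[(b^\top\overline{g_j})(b^\top\overline{\hat Y_j})+(b^\top\overline{g_j\hat Y_j})(b^\top\overline{Q_j})\Big].
$$

Choose $b$ orthogonal to $\mathbf 1$ and $\overline{Q_j}$, with $b^\top\overline{\hat Y_j}=1$ and $b^\top\overline{g_j}=-\gamma_j$. Then $\kappa_j=h\gamma_j^2>0$. The set where a quadratic form is positive is an open cone. ∎

The hypothesis requires at least four classes and nonzero backward signals. At a model where all these signals vanish, every $\kappa_j$ is zero.

## 5 Proposed Correction

The force (4) disappears when all clients use the same $z$. The correct value is

$$
z^*(\theta)=(\nabla_\beta F,\nabla_\gamma F),
$$

which is part of the ordinary gradient. The server therefore already holds an estimate of it from the previous iteration. Algorithm 1 uses this estimate, following the reuse of past backward statistics in [10, 11].

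**Algorithm 1 (FL with lagged backward statistics, for $\epsilon=0$).** Start from $\theta_0\in\mathcal M$ and $z_0=0$. For $r=0,1,\dots$:

1. The server broadcasts $\theta_r$ and $z_r$.
2. The clients run the synchronized forward pass of [1].
3. Each client runs the backward pass (2) with $z_r$ and uploads its direction.
4. The server forms the average $G$ and sets $z_{r+1}=(G_\beta,G_\gamma)$.
5. The server obtains $\theta_{r+1}$ from $\theta_r-\eta G$ by rescaling each $w_j$ to unit norm.

An iteration takes $2L+1$ rounds, the same as forward-only synchronization.

**Theorem 4.** *Let $\epsilon=0$, let the data be bounded, and let the activations and the loss be smooth. Let $\mathcal K\subset\mathcal M$ be a compact set on which all variances are positive. There are $\eta_0,C>0$, independent of how the pooled data are split, such that for $\eta\le\eta_0$ every run of Algorithm 1 with $\theta_0,\dots,\theta_R\in\mathcal K$ satisfies*

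$$
\frac1R\sum_{r<R}\|\nabla F(\theta_r)\|^2\le\frac{4\big(F(\theta_0)-\min_{\mathcal K}F\big)}{\eta R}+\frac CR .
$$

*Proof:* see Appendix C.

Thus $\Delta\mathcal S$ need not be exact in every iteration. A common value that tracks it is enough. The constants may depend on the depth.

## 6 An Exactly Solvable Example

We report no experiments. Instead we solve one example globally, which also shows that the floor in (7) is attained.

Take one BN unit $f=\gamma\hat Y+\beta$, with $\epsilon=0$ and the loss $\frac12(f-y)^2$. Use the data of setting (a) in dimension at least two, with $\mathbb E[xx^\top]=I$, $\rho=\|m\|^2\in(0,1)$ and $0<h<1$. Put $\hat w=w/\|w\|$ and $t=m^\top\hat w$. Then

$$
2(F-F^*)=\rho-t^2+(\gamma-t)^2+\beta^2. \tag{10}
$$

Substituting $\mathbb E_ix=\alpha_im$, $\mathbb E_i[yx]=m$ and $\mathbb E_i[xx^\top]=I$ into (2) gives

$$
G_w=\frac{\gamma}{\|w\|}\big[t\hat w-m+h(1-\gamma t)m\big],\qquad G_\gamma=\gamma-t,\qquad G_\beta=\beta. \tag{11}
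$$

The radial force at the optimum is $h\rho(1-\rho)$.

**Property 3.** *For every initialization and every schedule with $\eta_r\le1$, the forward-only run satisfies*

$$
\limsup_r\,(F(\theta_r)-F^*)\ge\frac{h\rho(1-\rho)}2-\frac{h^2\rho^3}8. \tag{12}
$$

*For every constant learning rate, there is an orbit of period two on which $F-F^*=\dfrac{h\rho(1-\rho)}{2(1-h\rho)}$.*

*Proof:* By (11), $m^\top G_w=\gamma D/\|w\|$, where $D=t^2-\rho+h\rho(1-\gamma t)$. Using (10) and $t^2\le\rho$,

$$
D+2(F-F^*)\ge h\rho(1-\rho)-h\rho^{3/2}|\gamma-t|+(\gamma-t)^2\ge h\rho(1-\rho)-\tfrac14h^2\rho^3 .
$$

Suppose that (12) fails. Then eventually $D\ge D_0$ for some $D_0>0$, and $2\gamma t\ge\rho-2(F-F^*)\ge\rho^2$. So $\gamma$ and $t$ have the same sign. This sign is constant, because the next $\gamma$ is a convex combination of the two. By symmetry we take it to be positive. Then $q_r=m^\top w_r$ is positive and satisfies

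$$
q_{r+1}=q_r-\frac{\eta_r\gamma tD}{q_r}\le q_r-\frac{\eta_r\rho^2D_0}{2q_r}.
$$

This contradicts $\sum_r\eta_r=\infty$.

For the orbit, take $\beta=0$, $\gamma=t=\sqrt{\rho(1-h)/(1-h\rho)}$ and $\|w\|^2=\eta t^2/2$. Then $D=0$. By (11), a step preserves $\gamma$, $\beta$ and the component of $w$ along $m$, and it reverses the orthogonal component. The loss follows from (10). ∎

For comparison, take two equally weighted clients with $\alpha_i=\pm\sqrt h$. Then

$$
F^{\rm loc}=\tfrac12(1+\gamma^2+\beta^2)-\frac{\gamma(1-h)t}{\sqrt{1-ht^2}}.
$$

Its minimizer has the optimal direction $\hat w$ and excess loss $\frac\rho2\big(1-\frac{1-h}{\sqrt{1-h\rho}}\big)^2$. The table evaluates these formulas for $\rho=1/2$, in units of $10^{-3}$.

| Class split at each client | Forward-only, bound (12) | Forward-only, period-two orbit | FedAvg+BN | FedTAN |
|---|---|---|---|---|
| 55/45 | 1.24 | 1.26 | 0.014 | 0 |
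| 60/40 | 4.97 | 5.10 | 0.23 | 0 |
| 70/30 | 19.6 | 21.7 | 3.9 | 0 |

## 7 Conclusion

Synchronizing the BN statistics without their gradients creates a force on the weight norms. When this force points inward it prevents convergence under every non-summable schedule, and near a nondegenerate minimizer it sets an excess loss of half its size. Label skew produces such a force even in basic classification problems. A lagged common backward statistic removes the problem without extra rounds. The exact floor was proved for full gradients, one local step and $\epsilon=0$. Its form for mini-batches and for degenerate minimizers remains open.

## Appendix

### A. Proof of Theorem 1 and Remark 1

Drop the index $j$, and suppose that $\kappa_\infty=\kappa(\omega_\infty)>0$. Then $u_\infty\ne0$, since otherwise $\hat Y=Q=0$ and (4) vanishes. The sequence $\gamma_r$ converges and $\sum_r\eta_r=\infty$, so continuity gives $G_\gamma(\omega_\infty)=0$.

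Let $H(\omega)=\tau G_j$. By (5), $u_r^\top H(\omega_r)\to\kappa_\infty$, and hence $u_\infty^\top H(\omega_r)\to\kappa_\infty$. Put

$$
q_r=u_\infty^\top w_r=\tau_r\,u_\infty^\top u_r .
$$

For all large $r$ we have $q_r\ge\tau_r\|u_\infty\|^2/2>0$, and

$$
q_{r+1}=q_r-\frac{\eta_r}{\tau_r}u_\infty^\top H(\omega_r)\le q_r-\frac{\kappa_\infty\|u_\infty\|^2}{4}\cdot\frac{\eta_r}{q_r}. \tag{13}
$$

Thus $q_r$ is bounded above, and each step lowers it by at least a fixed multiple of $\eta_r$. This contradicts $q_r>0$. ∎

*Weight decay and momentum.* Weight decay adds a negative term to the right side of (13). With momentum $\nu\in[0,1)$, the buffer of $\gamma$ tends to $G_\gamma(\omega_\infty)/(1-\nu)$, so again $G_\gamma(\omega_\infty)=0$. All but finitely many terms in the buffer of $w$ have positive inner product with $u_\infty$. Hence (13) holds up to a summable error $O(\nu^r)$, and the contradiction remains.

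*Local steps.* The averaged first step gives the decrease in (13), which is of order $\eta_r/\|w_r\|$. Consider a later local step $\Delta$, taken from a local weight $w$. It is orthogonal to $w$. Since the local models converge,

$$
u_\infty^\top\Delta=o(\|\Delta\|),\qquad \|\Delta\|=o(\|w\|).
$$

It suffices to show that $\|\Delta\|=O(\eta_r/\|w_r\|)$. If $\|w\|\ge\|w_r\|/2$, this follows from the boundedness of the directions. Otherwise the client's first step had length at least $\|w_r\|/2$, because orthogonal steps do not reduce the norm. Then $\|w_r\|=O(\eta_r/\|w_r\|)$, and $\|\Delta\|=o(\|w_r\|)$ gives the claim. ∎

### B. Proof of Theorem 2

#### B.1 Proof of the Error Floor

Suppose that $d_r=\|\theta_r-\theta^*\|\le a$ for all large $r$. Constants in $O(\cdot)$ do not depend on $a$, $h$ or the run, and $o(1)$ refers to $R\to\infty$. Write

$$
\Gamma_R=\sum_{r<R}\eta_r,\qquad \langle\psi\rangle=\frac1{\Gamma_R}\sum_{r<R}\eta_r\psi_r .
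$$

Finitely many iterations change such an average by $o(1)$. In this appendix $G$ is evaluated at unit-norm weights. By (5) and (6),

$$
\|G\|=O(d+h),\qquad \kappa_j=hk_j+O(ah). \tag{14}
$$

Choose $a_0$ so small that $\|G\|\le1$ and $\kappa_j/(hk_j)\in[1/2,2]$ for all $j$.

Let $x_j$ be the component of $w_j/\|w_j\|$ orthogonal to $w_j^*$. Define

$$
M_j=x_j^\top G_j,\qquad M_v=(v-v^*)^\top G_v .
$$

The vector $((x_j)_j,v-v^*)$ equals $\theta-\theta^*+O(d^2)$. Also $\nabla F(\theta^*)=0$ in the ambient space, by scale invariance. Taylor's formula and (6) therefore give

$$
\sum_jM_j+M_v=2(F-F^*)+O(d^3+hd). \tag{15}
$$

We use two lemmas, proved below.

**Lemma 1.** *If $k_j>0$, then $\langle M_j\rangle=hk_j+O\big(a(\langle d^2\rangle+h)\big)+o(1)$.*

**Lemma 2.** *If $k_j<0$, then $\langle M_j\rangle=O(a^2h)+o(1)$.*

For the remaining parameters,

$$
\tfrac12\|v_{r+1}-v^*\|^2-\tfrac12\|v_r-v^*\|^2=-\eta_rM_v+\tfrac12\eta_r^2\|G_v\|^2 .
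$$

Summing, and using $\eta_r\le a$ and (14), gives $\langle M_v\rangle=O(a(\langle d^2\rangle+h))+o(1)$.

Now average (15). Since $d^2=O(F-F^*)$ by Assumption 2, we obtain

$$
2\langle F-F^*\rangle=h\sum_j\max\{k_j,0\}+O\big(a\langle F-F^*\rangle+ah\big)+o(1).
$$

For small $a_0$ this first gives $\langle F-F^*\rangle=O(h)+o(1)$, and then (7). ∎

#### B.2 Proof of Lemma 1

Drop the index $j$, and mark the next iterate by $+$. Put $n=\|w\|^2$, $s=\eta/n$ and $\hat w=w/\sqrt n$. By (5), $G=\kappa\hat w+T$ with $T\perp\hat w$. Thus

$$
w^+=\sqrt n\,\big((1-s\kappa)\hat w-sT\big),\qquad n^+-n=\eta\,(s\|G\|^2-2\kappa). \tag{16}
$$

The angle between $w$ and $w^+$ is $O(a)$. Hence

$$
s\kappa<1,\qquad s\|T\|=O(a)(1-s\kappa),\qquad \frac{n^+}n\le(1-s\kappa)^2\big(1+O(a^2)\big). \tag{17}
$$

*The norm is bounded.* If $s\le kh$, then (16) gives $n^+\le n$. Otherwise $n<a/(kh)$, and (17) gives $n^+\le2n$.

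*Eventually $sh\le a$.* For large $r$ we have $\eta^+/\eta\ge1-ka/8$. Suppose that $sh>a$ at such a time. Then $s\kappa\ge ka/2$, and (17) gives $n^+/n\le1-ka/4$ for small $a_0$. So $s$ grows by at least the factor $(1-ka/8)/(1-ka/4)>1$. The same argument then applies at every later step, which contradicts $s\kappa<1$. Together with (17), this shows that eventually $s\|G\|=O(a)$.

*Averaging.* Put $c=w^{*\top}\hat w\ge1/2$ and $G_\parallel=w^{*\top}G$. Then $\kappa=cG_\parallel+M$. For $P=\frac12(w^{*\top}w)^2$ we obtain

$$
P^+-P=-\eta\,G_\parallel\big(c-\tfrac12sG_\parallel\big)=\eta\,(M-\kappa)\big(1+O(a)\big).
$$

By (14), $|M|+|\kappa|=O(d^2+h)$. Therefore

$$
P^+-P=\eta\big[M-hk+O\big(a(d^2+h)\big)\big].
$$

Sum over $r$ and divide by $\Gamma_R$. Since $P$ is bounded, the lemma follows. ∎

#### B.3 Proof of Lemma 2

By (16), $n^+-n\ge\eta|k|h$. Hence $n\to\infty$ and $s\to0$. A second use of (16) gives $n_R/\Gamma_R\le O(h)+o(1)$.

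Let $W=\frac12n\|x\|^2$, and let $G_\perp$ be the component of $G$ orthogonal to $w^*$. Then

$$
W^+-W=-\eta M+\tfrac12\eta s\|G_\perp\|^2 .
$$

Thus $\langle M\rangle=-W_R/\Gamma_R+o(1)$. The lemma follows from $0\le W_R\le a^2n_R$. ∎

#### B.4 Proof of Part (ii)

A client's locally normalized cost is smooth in $(\theta,\pi_i)$ and equals $F$ at $\pi_i=\pi$. As in (6), $F^{\rm loc}-F$ is therefore $O(h)$ in $C^2$ on a fixed neighborhood of $\theta^*$. So $F^{\rm loc}$ has a unique critical point on $\mathcal M$ near $\theta^*$. It is a nondegenerate minimizer at distance $O(h)$, and there $F-F^*=O(h^2)$.

Convergence follows by the argument of [12]. Let $G$ now denote $\nabla F^{\rm loc}(\theta)$. The norms never decrease, so $s_j=\eta/\|w_j\|^2\le\eta$. For small $\eta$, each step lowers $F^{\rm loc}$ by at least

$$
\tfrac12\Big(\sum_js_j\|G_j\|^2+\eta\|G_v\|^2\Big).
$$

The steps are short, so the run stays in the component of a sublevel set around the minimizer. The increments $\eta s_j\|G_j\|^2$ of $\|w_j\|^2$ are then summable. Hence every $s_j$ is bounded below, $G\to0$, and the run converges to the minimizer. ∎

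### C. Proof of Theorem 4

Let $G(\theta,z)$ be the averaged direction when all clients use $z$, and let $Z(\theta,z)$ be its $(\beta,\gamma)$ part. Both depend only on the pooled data, and both are affine in $z$. Moreover,

$$
Z(\theta,z^*(\theta))=z^*(\theta),\qquad G(\theta,z^*(\theta))=\nabla F(\theta).
$$

Layer $\ell$ of $Z$ depends only on the layers of $z$ after $\ell$. By induction from the last layer, $z_r$ is bounded by a constant depending only on the network, the pooled data and $\mathcal K$. The steps thus have length $O(\eta)$. For small $\eta$ they stay in a neighborhood of $\mathcal K$ on which $\nabla F$ and $z^*$ have bounded derivatives. The rescaling in step 5 changes neither $F$ nor $z^*$.

The matrix $\partial Z/\partial z$ is strictly block triangular. Let $B$ bound the norms of its blocks on $\mathcal K$, and define

$$
|z|=\sum_{\ell}(2B+1)^\ell\|z^\ell\|.
$$

In this norm the matrix has operator norm at most $1/2$.

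Put $\varepsilon_r=|z_r-z^*(\theta_r)|$ and $N_r=\|\nabla F(\theta_r)\|$. For a constant $C_1$,

$$
\|G(\theta_r,z_r)-\nabla F(\theta_r)\|\le C_1\varepsilon_r,\qquad \varepsilon_{r+1}\le\tfrac12\varepsilon_r+C_1\eta\,(N_r+C_1\varepsilon_r).
$$

If $C_1^2\eta\le0.1$, then $\varepsilon_{r+1}^2\le\frac34\varepsilon_r^2+2C_1^2\eta^2N_r^2$. Hence

$$
\sum_{r<R}\varepsilon_r^2\le4\varepsilon_0^2+8C_1^2\eta^2\sum_{r<R}N_r^2. \tag{18}
$$

For small $\eta$, the descent lemma gives

$$
F(\theta_{r+1})\le F(\theta_r)-\tfrac\eta2N_r^2+\tfrac\eta2C_1^2\varepsilon_r^2 .
$$

Sum this inequality, insert (18), and take $8C_1^4\eta^2\le1/2$. We obtain

$$
\sum_{r<R}N_r^2\le\frac{4\big(F(\theta_0)-F(\theta_R)\big)}{\eta}+8C_1^2\varepsilon_0^2 .
$$

Since $\varepsilon_0\le\max_{\mathcal K}|z^*|$, the theorem follows. ∎
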